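# Marginal Stability at Finite Width in the Teacher-Student Tree-Committee Machine

Claude

*Autonomous unpublished manuscript*

**Abstract.** Annesi, Straziota and Malatesta computed the Hessian spectrum of the trained tree committee machine, sending first the dimension and then the width $K$ to infinity, and used its edges to measure flatness. In regression their left edge moves with the sample ratio $\alpha$. They find it pinned at minus the weight decay, $-\lambda$, only in the glassy phase of classification. We prove that the edges behave differently when $K$ is fixed and the dimension diverges. We take Gaussian inputs, erf activation, second-layer weights $\pm1$ and the square loss. In regression, if $\alpha(4/\pi+3\lambda)\le 1.93-0.78/K$, the left edge equals $-\lambda$ at all global and near-global minimizers. For $K\ge20$ and $\lambda\le0.2$ this covers the whole overparametrized regime, where the left edge therefore carries no information on generalization. The result follows from a resolvent bound, valid for all $\alpha$ and $\lambda$, that every gapped minimizer must satisfy. We also obtain a version for classification, with an error $2/(\alpha K)$, and a lower bound on the right edge. The proofs assume nothing about replica symmetry.

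## I. Introduction

Which features of an infinite-width Hessian spectrum are shared by networks of finite width? The question matters because the link between flatness and generalization [2–4] is often tested on extreme eigenvalues, and these can be set by a very small fraction of the data.

Annesi, Straziota and Malatesta [1] studied this link in the teacher-student tree committee machine. Their replica calculation gives a cubic equation for the resolvent as $K\to\infty$. In regression they find a replica symmetric solution whose left edge correlates with the test error for $\alpha<1$ and anticorrelates with it for $\alpha>1$. In classification they also find a phase with broken replica symmetry. There the minimizers are marginal, meaning that the spectrum of the regularized Hessian touches zero.

Replica calculations predict marginality in many glassy models [5, 6]. The closest precedent for our mechanism is the soft-spin model of Bouchbinder et al. [7] and Folena and Urbani [8]. Its gap is closed by the few variables whose effective potential is about to split into two wells. Bouten [9] had earlier related jumps of the effective minimizer to an instability of replica symmetry in perceptrons. These arguments are not rigorous.

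On the rigorous side, Sellke [10] proved marginality for spherical spin glasses with full replica symmetry breaking near the maximal overlap, using the Parisi formula. For non-convex empirical risks, sharp results hold under replicon or trivialization conditions [11, 13], and the Kac–Rice method gives first-moment bounds [12, 14]. The general Parisi formula is stated as a conjecture in [15]. We know of no earlier proof of marginality for the global minimizers of a ridge-regularized neural network in the proportional regime.

**Contributions.** We keep $K$ fixed, which is the first of the two limits in [1], and we do not solve the model.

First, we show that the support of the preactivations of the training patterns is governed by a proximal map. This map involves one response coefficient per hidden unit, which is at least the one computed from the inverse Hessian.

Second, we show that if the Hessian is gapped and no pattern is close to switching wells, the response cannot stay above the Hessian value.

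Finally, we show that a gap, together with a large enough inverse Hessian, would force exactly this forbidden situation. This yields the bounds of Section V.

## II. The Model

Let $N=Kd$ and $P=\lfloor\alpha N\rfloor$, with $K\ge2$, $\alpha>0$ and $\lambda>0$ fixed and $d\to\infty$. Weights and inputs are split into $K$ blocks $w_l,x^\mu_l\in\mathbb R^d$, and the inputs are independent standard Gaussians. The preactivations and the output are
$$(X_\mu w)_l=\frac{x^\mu_l\cdot w_l}{\sqrt d},\qquad \hat y(u)=\frac1{\sqrt K}\sum_l c_l\varphi(u_l),\qquad \varphi=\operatorname{erf}.$$
We assume $c_l=\pm1$. Since $\varphi$ is odd, we absorb the signs into the inputs and set $c_l=1$.

The teacher $w^\star$ is deterministic with $|w_l^\star|^2/d\to1$, which covers a Gaussian teacher by conditioning. The label $y^\mu$ is $\hat y(X_\mu w^\star)$ in regression and its sign in classification. It lies in $\mathcal Y=[-\sqrt K,\sqrt K]$ or $\mathcal Y=\{\pm1\}$ respectively. The loss is
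$$L(w)=\sum_{\mu\le P}\ell(X_\mu w,y^\mu)+\frac\lambda2|w|^2,\qquad \ell(u,y)=\frac{(\hat y(u)-y)^2}{2\alpha}.$$
As in [1], we study the Hessian of the data term,
$$H(w)=\sum_\mu X_\mu^{\sf T}S(X_\mu w,y^\mu)X_\mu,\qquad S=\nabla_u^2\ell .$$
Two constants recur:
$$m=\max|\varphi''|=\sqrt{8/(\pi e)}=0.9678\ldots,\qquad s_K=2m-0.78/K .$$

## III. The ERM Estimator

Call $w$ an *$\varepsilon$-minimizer* if $L(w)\le\min L+\varepsilon N$. Let $\hat\nu(w)$ be the empirical law of the pairs $(X_\mu w,y^\mu)$.

A probability measure $\nu$ on $\mathbb R^K\times\mathcal Y$ is a *limit state* if, along some subsequence of $N$, there are $o(1)$-minimizers $w_N$ with $\hat\nu(w_N)\to\nu$ in probability. We do not assume that it is unique or symmetric among the hidden units.

Define the Taylor remainder
$$b_{u,y}(\delta)=\ell(u+\delta,y)-\ell(u,y)-\nabla_u\ell(u,y)\cdot\delta .$$
We identify a vector $\chi\in(0,\infty)^K$ with the corresponding diagonal matrix, and write $\bar\chi$ for the mean of its entries. We say that $\chi$ *describes* $\nu$ if the following hold.

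* **(S1)** For all $(u,y)\in\operatorname{supp}\nu$ and all $\delta$, we have $b_{u,y}(\delta)\ge-\frac12\delta^{\sf T}\chi^{-1}\delta$.
* **(S2)** For all $(h,y)\in\mathbb R^K\times\mathcal Y$, some minimizer $u$ of $\ell(u,y)+\frac12(u-h)^{\sf T}\chi^{-1}(u-h)$ has $(u,y)\in\operatorname{supp}\nu$.

In cavity language, each pattern sits at the global minimum of its effective potential, and every cavity field $h$ occurs.

## IV. Hessian Spectrum in Limit States

Each limit state determines probability measures $\rho_1,\dots,\rho_K$, the limiting spectral measures of $H$ on the $K$ blocks (Appendix B). Their average $\rho$ is the limiting eigenvalue distribution. Let $z_-$ and $z_+$ be its edges and $\bar z$ its mean. One always has $z_-\ge-\lambda$. Outside $[z_-,z_+]$ put
$$g_l(z)=\int\frac{\rho_l(dx)}{x-z},\qquad \mathbf g(z)=\operatorname{diag}(g_l(z)),\qquad g(z)=\frac1K\sum_lg_l(z).$$
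Thus $g$ is minus the Stieltjes transform of [1]. The value $g_l(-\lambda)$, understood as a limit from the left, is the harmonic susceptibility of unit $l$.

Call $\chi$ a *response* of $\nu$ if it describes $\nu$ and $\chi_l\ge g_l(-\lambda)$ for every $l$.

**Proposition 1.** *In both tasks, every limit state has a response.*

A response may exceed the harmonic value, because a force can also push patterns into other wells. The next result limits this effect.

**Proposition 2.** *Let $\nu$ be a limit state with $z_->-\lambda$. Suppose that (S1) holds with $\chi^{-1}$ replaced by a diagonal matrix $B_0$ satisfying $0\prec B_0\prec\mathbf g(-\lambda)^{-1}$. Then the infimum of $\bar\chi$ over the responses of $\nu$ is $g(-\lambda)$.*

## V. Flat minimizers are marginal

**Regression.**

**Theorem 3.** *In regression, every limit state satisfies one of the following:*

1. *$z_-=-\lambda$;*
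2. *$g(z)\le\alpha/s_K$ for all $z<z_-$, and consequently $\bar z-z_-\ge s_K/\alpha$.*

A minimizer that is flat on average, in the sense that $\bar z+\lambda\le s_K/\alpha$, is therefore marginal. Since $\bar z\le4/\pi+2\lambda$ (Lemma B.2), we get an explicit region.

**Corollary 4.** *In regression, suppose that $\alpha(4/\pi+3\lambda)\le s_K$. For every $\eta>0$ there is $c>0$ such that, with probability tending to one, $H(w)$ has at least $cN$ eigenvalues within $\eta$ of $-\lambda$ at every $c$-minimizer $w$. In particular, at a global minimizer the smallest eigenvalue of $H$ tends to $-\lambda$ in probability.*

For $K=20$ and $\lambda=0.01$, values used in [1], the condition holds for all $\alpha\le1.45$. On this range the left edge is constant. It does not follow the test error as $\alpha$ varies, and it does not distinguish near-minimizers of a single landscape.

The mechanism is as follows. A pattern can have curvature as low as $-s_K/\alpha$. If the harmonic susceptibility is large, (S2) produces patterns whose effective potential is almost flat, and these close the gap. The only escape is a response larger than the harmonic one. But then (S1) keeps every pattern away from switching wells, and Proposition 2 excludes such a response.

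**Classification.** The labels can no longer be tuned continuously, which costs an error of order $1/K$.

**Theorem 5.** *In classification with $K\ge4$, every limit state with $g(-\lambda)\ge\alpha/m$ satisfies*
$$-\lambda\le z_-\le-\lambda+\frac2{\alpha K}.$$
*The hypothesis holds if $\alpha(\bar z+\lambda)\le m$. It holds for every limit state if $\alpha(4/\pi+2+\lambda)\le m$.*

**The right edge.**

**Theorem 6.** *Put $s_+=4/\pi$ in regression and $s_+=\varphi'(\varphi^{-1}(K^{-1/2}))^2$ in classification. Every limit state has $|g(z)|\le\alpha/s_+$ for all $z>z_+$. Consequently $z_+\ge\bar z+s_+/\alpha$.*

**Comparison with infinite width.** In this paragraph only, suppose that in regression $\rho$ converges weakly, as $K\to\infty$, to the law predicted in [1]. Let $g^\infty$ be the transform of that law. If $g^\infty(-\lambda)>\alpha/(2m)$, lower semicontinuity and Theorem 3 give $z_-=-\lambda$ for all large $K$.

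For $\alpha>1$ and $\lambda\to0$, the predicted law is Marchenko–Pastur with scale $\Delta_0=4/(\pi\sqrt5)$. Its left edge is positive, and $g^\infty(0)=\alpha/(\Delta_0(\alpha-1))$. The criterion becomes
$$\alpha<1+2m/\Delta_0=4.39\ldots$$
At the right edge of this law, $|g^\infty|=\alpha/(\Delta_0(1+\sqrt\alpha))$. This exceeds the bound of Theorem 6 for $\alpha<(\sqrt5-1)^2=1.52\ldots$ In these respective ranges, the edge of the limit is not the limit of the edges.

## VI. Discussion and limitations

Our results do not dispute the bulk density of [1]. They limit what can be read from it. In the region of Corollary 4, no variation of the predicted left edge survives at finite width, however large the width is.

The patterns used in the proof have residuals of order $\sqrt K$, so we expect their frequency to be exponentially small in $K$. We give no rate for $c$ in Corollary 4, and there is no conflict with the simulations of [1] at $N=2000$.

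We do not prove that our conditions are necessary for marginality, nor that replica symmetry is broken. The theorems apply to the output of gradient descent only when it is a near-global minimizer.

## AI Disclosure

This manuscript was written by an AI system. It contains no numerical experiments, and its proofs have not been independently reviewed.

---

# Supplemental Information

## Appendix A. Setting and elementary bounds

Constants $c,C$ may depend on $K,\alpha,\lambda$ and on the limit state $\nu$ under study. "Whp" means with probability tending to one. We write $\Pi_l$ for the projection on block $l$, and $w_l^\perp$ for the part of $w_l$ orthogonal to $w_l^\star$.

We work on the event that the matrix $X$ obtained by stacking the $X_\mu$ has norm at most $C$. Its complement has probability $e^{-cN}$ and is negligible in all expectations below. The loss $\ell$ and its derivatives are bounded, so $\|\nabla^2L\|\le C$ everywhere. Hence
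$$|\nabla L(w)|^2\le C\,(L(w)-\min L).\tag{A1}$$

Fix a ball $\mathfrak B$ of radius $C\sqrt N$ such that $\frac12\mathfrak B$ contains all $1$-minimizers. Every objective below changes by $O(1)$ when one pattern is replaced, and every Gaussian field has variance $O(N)$ on $\mathfrak B$. By bounded differences and Gaussian concentration, minima and log-partition functions therefore fluctuate by $O(\sqrt N)$.

Fix smooth compactly supported functions $\psi_j$ of $(u,y)$, with $C^2$ norm at most one and dense span in $C_0$. Put
$$\Gamma(\nu')=\sum_{j\ge1}2^{-j}\big(\nu'(\psi_j)-\nu(\psi_j)\big)^2 .$$
Then $\Gamma(\nu')\to0$ if and only if $\nu'\to\nu$.

**Lemma A.1.** *There is $c>0$ such that whp every $c$-minimizer satisfies, for all $l$,*
$$\sum_\mu\partial_l\ell(X_\mu w,y^\mu)^2\ge cN,\qquad |w_l^\perp|^2\ge cd .$$

*Proof.* Suppose the sum is $o(N)$ along $o(1)$-minimizers. We have $\partial_l\ell=(\hat y-y)\varphi'(u_l)/(\alpha\sqrt K)$, with $\varphi'>0$ and $|Xw|^2=O(N)$. So the residuals, which are bounded, vanish in mean square, and the gradient of the data term is $o(\sqrt N)$. By (A1), $|w|=o(\sqrt N)$. Then the outputs, and hence the labels, vanish in mean square. This contradicts the law of large numbers.

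Now let $w'$ minimize $L$ subject to $w_l^\perp=0$. It can be chosen independently of the components of the $x_l^\mu$ orthogonal to $w_l^\star$. The gradient at $w'$ in those directions is conditionally Gaussian, with squared norm $(1+o(1))\sum_\mu(\partial_l\ell)^2$. The first claim and (A1) give $L(w')\ge\min L+c'N$. Since $L$ is $C\sqrt N$-Lipschitz on $\mathfrak B$, the second claim follows. ∎

**Lemma A.2.** *Fix the data, a point $w_0$ and a matrix $G$ of bounded norm. For a standard Gaussian vector $\xi$,*
$$\mathbb E_\xi\sup_{|w-w_0|\le r\sqrt N}\big|(H(w)-H(w_0))G\xi\big|^2\le CrN .$$

*Proof.* Let $\Delta S_\mu$ be the change of $S$ on pattern $\mu$. By Cauchy–Schwarz, the squared norm is at most
$$C\Big(\sum_\mu\|\Delta S_\mu\|^4\Big)^{1/2}\Big(\sum_\mu|X_\mu G\xi|^4\Big)^{1/2}.$$
The first sum is at most $Cr^2N$, since $S$ is bounded and Lipschitz. The second has mean $O(N)$. ∎

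## Appendix B. The limiting spectrum

An *array* is a family $A=(A_\mu)_{\mu\le P}$ of symmetric $K\times K$ matrices with norms below a fixed constant. Put $H[A]=\sum_\mu X_\mu^{\sf T}A_\mu X_\mu$.

We use strong asymptotic freeness [19, Section 4.2] in the following form. Take a GOE matrix and finitely many deterministic orthogonal projections that sum to the identity and have positive limiting normalized ranks. Their mixed moments converge. Moreover, whp a self-adjoint polynomial in them has no eigenvalue outside any given neighborhood of its limiting support.

**Lemma B.1.** *Each law $\varpi$ on such $K\times K$ matrices determines probability measures $\rho_1,\dots,\rho_K$ with the following properties, in the notation of Section IV.*

*(a) For Lipschitz $f$ and $\eta>0$ there is a neighborhood of $\varpi$ such that, whp, all arrays with empirical law in it satisfy $|d^{-1}\operatorname{tr}\Pi_lf(H[A])-\int f\,d\rho_l|\le\eta$.*

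*(b) Every $A_0\in\operatorname{supp}\varpi$ satisfies $A_0\succeq-\mathbf g(z)^{-1}$ for $z<z_-$, and $A_0\preceq-\mathbf g(z)^{-1}$ for $z>z_+$.*

*(c) Let $z<z_-$, and let $B$ be diagonal with $0\prec B\prec\mathbf g(z)^{-1}$. There are an integer $M$ and a neighborhood of $\varpi$ such that the following holds whp. For all arrays with empirical law in the neighborhood and $A_\mu\succeq-B$ for every $\mu$, fewer than $M$ eigenvalues of $H[A]$ are at most $z$.*

*Proof.* (a) The analogous statement for fully connected models is in [12]. Suppose first that $A$ is deterministic and takes finitely many values, with positive limiting frequencies. Then $H[A]$ is a corner of a polynomial of the above kind, so the limits exist.

The bound $\|H[A]-H[A']\|_F^2\le C\sum_\mu\|A_\mu-A'_\mu\|^2$ extends the limits continuously to every $\varpi$. The normalized trace is $C/N$-Lipschitz in the Gaussian entries, so deviations have probability $e^{-cN^2}$, as in [20]. A union bound over a net of $e^{CN}$ arrays gives uniformity.

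(b) Let $A^\circ$ be a deterministic array with entries in $\operatorname{supp}\varpi$ and empirical law tending to $\varpi$. Round the entries to a maximal $\eta$-separated subset of the support. This changes $H[A^\circ]$ by at most $C\eta$ in norm, and along subsequences every rounded value has a positive limiting frequency. Hence the extreme eigenvalues of $H[A^\circ]$ tend to $z_\pm$.

The same holds after adding an independent pattern $X_0$ with weight $A_0$. For $z<z_-$, both $H[A^\circ]-z$ and $H[A^\circ]-z+X_0^{\sf T}A_0X_0$ are thus whp positive. Since $X_0(H[A^\circ]-z)^{-1}X_0^{\sf T}\to\mathbf g(z)$, we get $A_0\succeq-\mathbf g(z)^{-1}$. The right edge is symmetric.

(c) Choose $z'\in(z,z_-)$ with $B\prec\mathbf g(z')^{-1}$. Let $A$ be a deterministic array as in the statement. If the neighborhood is small, then after relabelling $A$ is within $\eta$ of $A^\circ$ outside a set $T$ of at most $\eta N$ patterns. So
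$$H[A]\succeq H'-\sum_{\mu\in T}X_\mu^{\sf T}BX_\mu-C\eta,\qquad H'=\sum_{\mu\notin T}X_\mu^{\sf T}A^\circ_\mu X_\mu .$$

The lowest eigenvector of $H'$ is independent of the patterns in $T$. Testing $H[A^\circ]$ on it shows that whp $H'\succeq z_--C\eta$. For small $\eta$, the matrix $G=(H'-z')^{-1}$ is therefore positive and bounded. By (a), its normalized block traces are close to $g_l(z')$.

Let $X_T$ be the stack of the $X_\mu$ with $\mu\in T$. Apply the Hanson–Wright inequality on a net of $9^{K|T|}$ unit vectors. This shows that $X_TGX_T^{\sf T}$ is whp within $C\sqrt\eta$ of the diagonal matrix of those traces. Since $B\prec\mathbf g(z')^{-1}$, it follows that $H[A]\succeq z'-C\eta$ whp, uniformly over the deterministic choice of $A$.

The mean of the $M$ lowest eigenvalues is $C/\sqrt{MN}$-Lipschitz in the Gaussian entries. For small $\eta$ it falls below $(z+z')/2$ with probability at most $e^{-cMN}$. For large $M$ this survives a union bound over a net of $e^{CN}$ admissible arrays. ∎

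For a limit state $\nu$, we take $\varpi$ to be the image of $\nu$ under $S$.

**Lemma B.2.** *Every limit state has $z_-\ge-\lambda$. Moreover $\bar z\le4/\pi+2\lambda$ in regression, and $\bar z\le4/\pi+2$ in classification.*

*Proof.* Let $G$ project on the eigenvalues of $H(w_N)+\lambda$ below $-\eta$. Taylor's formula and Lemma A.2 give
$$\mathbb E_\xi L(w_N+\sigma G\xi)\le L(w_N)-\tfrac12\sigma^2\eta\operatorname{tr}G+C\sigma^{5/2}N+o(N).$$
Letting $N\to\infty$ and then $\sigma\to0$ gives $\operatorname{tr}G=o(N)$. Hence $z_-\ge-\lambda$.

Since $\varphi''(u)=-2u\varphi'(u)$,
$$\bar z=\alpha\int\operatorname{tr}S\,d\nu=\int\frac1K\sum_l\varphi'(u_l)^2\,d\nu-2\alpha\int u\cdot\nabla_u\ell\,d\nu .$$
The first term is at most $4/\pi$. By (A1), $w_N\cdot\nabla L(w_N)=o(N)$, so the second term equals $2\lambda Q$ with $Q=\lim|w_N|^2/N$. Comparison with $L(w^\star)$ gives $Q\le1$ in regression. Comparison with $L(0)$ gives $\lambda Q\le1$ in classification. ∎

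## Appendix C. Cascades at low temperature

A *cascade* consists of a vector $r\in\mathbb R^K$, numbers $0=\zeta_0<\zeta_1\le\dots\le\zeta_k$, variances $a_0,\dots,a_k\in[0,\infty)^K$, and a bounded loss $\tilde\ell$. With $Z_j\sim\mathcal N(0,\operatorname{diag}a_j)$, put
$$\Phi_k=\tilde\ell,\qquad\Phi_{j-1}(h,y)=-\zeta_j^{-1}\log\mathbb E\,e^{-\zeta_j\Phi_j(h+Z_j,y)} .$$

Draw $u^\star\sim\mathcal N(0,I_K)$, let $y$ be its label, and set $h_0=(r_lu_l^\star)_l+Z_0$. Given the past, let $h_j-h_{j-1}$ have density
$$\exp\big(-\zeta_j[\Phi_j(h_j,y)-\Phi_{j-1}(h_{j-1},y)]\big)$$
with respect to the law of $Z_j$. The *output* of the cascade is the law of $(h_k,y)$. Splitting a level into two with the same $\zeta$ does not change it.

A sequence of cascades, indexed by $n$, is *admissible* if $\tilde\ell_n\to\ell$ uniformly, the outputs tend to $\nu$, $|r|\le C$, and $c\le\sum_ja_{jl}\le C$ for all $l$. For $Y\ge0$ define
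$$D^n(Y)=\sum_{\zeta_j>Y}a_j,\qquad\chi^n(Y)=\sum_{\zeta_j>Y}\zeta_ja_j=YD^n(Y)+\int_Y^\infty D^n .$$

**Lemma C.1.** *There is $C_0$ such that every admissible sequence has $\limsup_n\max_l\chi^n_l(0)\le C_0$. Along a subsequence the limits*
$$\chi=\lim_{Y\to\infty}\lim_n\chi^n(Y)=\lim_{Y\to\infty}\lim_n\int_Y^\infty D^n\tag{C1}$$
*exist and agree. If the entries of $\chi$ are positive, then $\chi$ describes $\nu$.*

*Proof.* **The last levels act as a proximal map.** Cut the cascade after level $i$, and put
$$\chi'=\sum_{j>i}\zeta_ja_j,\qquad v=\sum_{j>i}\sum_la_{jl},\qquad\mathcal M(\delta)=\ell(h_i+\delta,y)+\sum_l\frac{\delta_l^2}{2\chi'_l}.$$
Here $\delta_l=0$ is imposed when $\chi'_l=0$. We claim that, conditionally on $(h_i,y)$, one can write $h_k=h_i+\delta+e$ with
$$\mathbb E|e|^2=v,\qquad\mathbb E[\mathcal M(\delta)-\min\mathcal M]\le C\sqrt v+2\|\tilde\ell-\ell\|_\infty.\tag{C2}$$

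Let $\mathrm{KL}_j$ be the conditional relative entropy of step $j$ with respect to $Z_j$. Telescoping gives $\Phi_i=\mathbb E[\tilde\ell(h_k,y)+\sum_{j>i}\mathrm{KL}_j/\zeta_j]$.

Talagrand's transportation inequality [21] states that step $j$ can be written as $e_j+\delta_j$, with $e_j$ conditionally distributed as $Z_j$ and $\mathbb E\sum_l\delta_{jl}^2/(2a_{jl})\le\mathrm{KL}_j$. Put $e=\sum_{j>i}e_j$ and $\delta=\sum_{j>i}\delta_j$. By Cauchy–Schwarz,
$$\Phi_i\ge\mathbb E\mathcal M(\delta)-C\sqrt v-\|\tilde\ell-\ell\|_\infty .$$
Conversely, let $\delta^*$ minimize $\mathcal M$. Use the Gibbs variational principle at each level, with the Gaussian shifted by $\delta_l^*\zeta_ja_{jl}/\chi_l'$. This gives $\Phi_i\le\min\mathcal M+C\sqrt v+\|\tilde\ell-\ell\|_\infty$, and (C2) follows.

Suppose that $\mathcal M(\delta)\le\min\mathcal M+\varepsilon$. For a direction $\delta'$, put $q=\sum_l\delta_l'^2/\chi_l'$. The second derivative of $\mathcal M$ along $\delta'$ is at most $C|\delta'|^2+q$, which bounds the first derivative at an almost minimal point. Therefore
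$$b_{h_i+\delta,y}(\delta')+\frac q2=\mathcal M(\delta+\delta')-\mathcal M(\delta)-\nabla\mathcal M(\delta)\cdot\delta'\ge-\varepsilon-\sqrt{2\varepsilon(C|\delta'|^2+q)}.\tag{C3}$$

**Boundedness.** By Lemma A.1, for each $l$ some point of $\operatorname{supp}\nu$ has $(\partial_l\ell)^2\ge c$. Choose $R$ with $Rc/2>\sup\ell$. Let $\delta'$ have the single nonzero entry $\delta'_l=R\,\partial_l\ell$, evaluated at that point. Then $b_{u,y}(\delta')+|\delta'|^2/(2R)$ is negative and bounded away from zero on a neighborhood of the point.

Suppose that $\max_l\chi_l^n(0)\to\infty$ along a subsequence. Split a level and cut so that $\max_l\chi'_l=R$. The levels before the cut contribute at most $C\zeta_i$ to $\chi^n(0)$. Hence $\zeta_i\to\infty$ and $v\le KR/\zeta_i\to0$. Now (C2) and (C3), for the maximizing $l$, contradict the previous paragraph.

Every admissible sequence is thus bounded, and a diagonal argument gives a common $C_0$. The limits in (C1) exist along a subsequence by monotonicity. They agree because $YD^n(Y)\le2\int_{Y/2}^YD^n$.

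**Proof of (S1).** Cut at the last level with $\zeta_i\le Y_n$, where $Y_n\to\infty$ slowly. Then $\chi'\to\chi$ and $v\to0$. Apply (C2) and (C3).

**Proof of (S2).** Fix $(h,y)$ and a neighborhood $U$ of $\mathfrak M\times\{y\}$, where $\mathfrak M$ is the compact set of minimizers in (S2). Almost minimizers for parameters close to $(h,y,\chi)$ lie close to $\mathfrak M$.

Cut at a large fixed $Y$, so that $\chi'$ is close to $\chi$ and $v\le C/Y$. By (C2), for large $n$, conditionally on $(h_i,y)$ lying near the chosen pair, the output falls in $U$ with probability at least $1/2$.

Without the tilts, that conditioning event has probability bounded below, because each coordinate of $h_i$ has variance at least $c-v$ given $u^\star$. Summation by parts gives
$$\sum_{j=1}^i\zeta_j(\Phi_j-\Phi_{j-1})=\sum_{j=1}^i(\zeta_j-\zeta_{j-1})(\Phi_i-\Phi_{j-1})\le Y\operatorname{osc}\tilde\ell .$$
So the tilts reduce this probability by at most a factor $e^{-CY}$. Hence $\nu(\bar U)>0$ for every such $U$, and (S2) follows by compactness. ∎

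## Appendix D. The cavity argument and proof of Proposition 1

Fix a limit state $\nu$ and its subsequence of $N$. Let $\psi$ be a smooth $[0,1]$-valued function with bounded derivatives that vanishes on $\operatorname{supp}\nu$. For $t\ge0$ put
$$L_t(w)=L(w)+N\Gamma(\hat\nu(w))+t\sum_\mu\psi(X_\mu w,y^\mu).$$
Then $\min L_t=\min L+o(N)$, in probability and in mean.

For two points $w,w'$ write $D_l=|w_l-w_l'|^2/(2d)$ and $D=|w-w'|^2/(2N)$. We probe the landscape with centered Gaussian fields independent of the data. The field $W_0(w)=\xi\cdot w$ is linear, and for integers $p\ge1$ the field $W_p$ has covariance $(N/p)e^{-pD}$.

The gradient of each field at a fixed point is standard Gaussian. By Dudley's bound and concentration, outside an exponentially small event we have $|W_p|\le C_pN$, $|\nabla W_p|\le C_p\sqrt N$ and $\|\nabla^2W_p\|\le C_p$ on $\mathfrak B$.

By equicontinuity, we may pass to a subsequence along which, for all parameter values, the following limits exist:
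$$F(\sigma)=\lim\frac1{\beta N}\mathbb E\log\int_{\mathfrak B}e^{\beta(\sigma W_p-L_t)}dw,\qquad\mathcal G_{p,t}(\sigma)=\lim\frac1N\mathbb E\max_{\mathfrak B}\big[\sigma W_p-L_t+\min L_t\big].$$
The function $F$ is convex. The ball has volume $e^{O(N)}$ and the energy is $O(\sqrt N)$-Lipschitz, so $F(\sigma)-F(0)\to\mathcal G_{p,t}(\sigma)$ as $\beta\to\infty$.

The next lemma contains Proposition 1.

**Lemma D.1.** *Fix $p$ and $\psi$. Let $(\beta_n,\sigma_n,t_n)\to(\infty,0,0)$, where the corresponding function $F_n$ is differentiable at $\sigma_n>0$. Along a subsequence there is a response $\chi$ with*
$$\bar\chi\le\lim_n F_n'(\sigma_n)/\sigma_n\le C_0 .$$

*Proof.* **Step 1: a self-averaging Gibbs measure.** Fix $n$. Let $\omega(w)$ list the numbers $\hat\nu(w)(\psi_j)$, $r_l=w_l\cdot w_l^\star/|w_l^\star|^2$ and $|w_l^\perp|^2/d$. Measure distances between such lists in $\ell^2$, with weight $2^{-j}$ on the $j$-th test function. The lists then range over a compact set.

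The partition function is at most $e^{\beta\varepsilon^2N}$ times the sum, over $\omega^*$ in a finite $\varepsilon$-net, of the partition functions with the extra penalty $N\operatorname{dist}(\omega(w),\omega^*)^2$. By concentration and compactness, there are a deterministic $\omega^*$ and a subsequence of $N$ for which this penalty leaves $F_n(\sigma_n)$ unchanged. Add it to the energy.

Add also to the exponent the Gaussian perturbation of [17, eq. (27)], with strength $N^{1/3}$, evaluated on the normalized vectors $w_l^\perp$. Call the total energy $\mathcal E$, and its Gibbs average $\langle\cdot\rangle$. Neither this perturbation nor the removal of one pattern changes limiting free energies. So the following facts hold with or without the last pattern.

* We have $\mathbb E\langle\operatorname{dist}(\omega,\omega^*)^2\rangle\to0$. Indeed the free energy is convex in the weight of the penalty, and has the same limit at weights $0$ and $1$.
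* The new free energy is convex in $\sigma$, asymptotically below $F_n$, and equal to it at $\sigma_n$. Its derivative there tends to $F_n'(\sigma_n)$. Gaussian integration by parts gives, with $D$ taken between two replicas,
$$F_n'(\sigma_n)/\sigma_n=\lim_N\beta_n\,\mathbb E\big\langle(1-e^{-pD})/p\big\rangle.\tag{D1}$$
For $p=0$ the integrand is $D$.
* As $n\to\infty$, Gibbs samples are $o(1)$-minimizers with $\hat\nu\to\nu$. Indeed the new penalty is nonnegative and the free energy is unchanged. By the volume bound, $\{L_{t_n}>\min L_{t_n}+\eta N\}$ then has exponentially small weight for large $n$.

From now on $\langle\cdot\rangle$ refers to the system without the last pattern.

**Step 2: the cavity formula.** We use the synchronization theorem [17, Theorems 2–4 and Section 5] in the following form. Suppose the log-partition function has $O(\sqrt N)$ fluctuations, and choose the coefficients of the perturbation suitably. Then every subsequential limit of the array of the $K$ block overlaps is a weak limit of arrays of a special form. Each of these is generated by one finite Ruelle cascade and $K$ nondecreasing sequences of overlaps. The proof uses only this concentration and constant self-overlaps; see [16, Theorem 3.2], and [18] for spherical spins.

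Restoring the last pattern adds $\tilde\ell(X_Pw,y^P)$ to $\mathcal E$, where
$$\tilde\ell=\ell+t_n\psi+\frac2\alpha\sum_j2^{-j}\big(\omega_j^*-\nu(\psi_j)\big)\psi_j ,$$
up to an error $O(\operatorname{dist}(\omega,\omega^*)+1/N)$. Exchangeability of the patterns gives
$$\omega_j^*=\lim_N\mathbb E\frac{\langle\psi_je^{-\beta_n\tilde\ell}\rangle}{\langle e^{-\beta_n\tilde\ell}\rangle},\qquad(X_Pw)_l=r_lu_l^\star+\frac{x_l^P\cdot w_l^\perp}{\sqrt d},$$
where $u^\star=X_Pw^\star$.

The denominator stays in a compact subset of $(0,\infty)$. Approximating its inverse by polynomials shows that the expectation is a continuous functional of the law of the overlap array.

For a finite Ruelle cascade with parameters $\zeta_j/\beta_n$, the expectation is the integral of $\psi_j$ against the output defined in Appendix C. To see this, note that $\mathbb E\log\langle e^{-\beta_n\tilde\ell}\rangle=-\beta_n\mathbb E\Phi_0$ by [16, Theorem 2.9], and differentiate in the direction $\psi_j$. The last level has $\zeta_k=\beta_n$ and carries the difference between the self-overlap and the largest overlap. In this cascade the vector $(D_l)$ is distributed as $D^n(Y)$, with $Y$ uniform on $[0,\beta_n]$.

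For each $n$ choose a sufficiently accurate finite cascade. By Step 1 and Lemma A.1 the resulting sequence is admissible. We may also arrange that, for every Lipschitz $f$,
$$\lim_N\beta_n\mathbb E\langle f(D_1,\dots,D_K)\rangle=\int_0^{\beta_n}f(D^n(Y))\,dY+o(1).\tag{D2}$$

Let $\chi$ be given by (C1). We have $e^{-pD}D\le(1-e^{-pD})/p\le D$ and $D^n_l(Y)\le C/Y$. So (D1) and (D2) give both inequalities of the lemma. Taking $f=\min(D_l,K\varepsilon)$ also gives
$$\lim_{\varepsilon\to0}\limsup_n\limsup_N\beta_n\mathbb E\langle D_l\mathbf 1\{D\le\varepsilon\}\rangle\le\chi_l.\tag{D3}$$

**Step 3: the bound $\chi_l\ge g_l(-\lambda)$.** This is a Cramér–Rao argument. Fix $z<-\lambda$ and $\varepsilon>0$. Take replicas $w^0,\dots,w^s$, and let $\bar w$ be the mean of $w^1,\dots,w^s$.

Choose a smooth cutoff $\Theta\in[0,1]$, symmetric in the replicas, with gradient $O(N^{-1/2})$. It vanishes unless all pairs have $D\le\varepsilon$, and all replicas lie in the interior of $\mathfrak B$ with $|w^\perp_{l'}|^2\ge cd/2$ for every $l'$. By Step 1, Lemma A.1 and $\mathbb E\langle D\rangle=O(1/\beta_n)$, we can arrange that $\mathbb E\langle\Theta\rangle\to1$. Here and below, $N\to\infty$ first and $n\to\infty$ second.

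Put $G=f(H(w^1))$ with $f(x)=1/(\max(x,-\lambda)-z)$, and put $a=\Pi_lG\nabla\mathcal E(w^0)$. Integration by parts in $w^0$ gives
$$\beta_n\mathbb E\langle\Theta\,a\cdot(w^0-\bar w)\rangle=\mathbb E\langle\Theta\operatorname{tr}\Pi_lG\rangle+O(1),$$
$$\beta_n\mathbb E\langle\Theta|a|^2\rangle=\mathbb E\langle\Theta\operatorname{tr}(G\Pi_lG\,\nabla^2\mathcal E(w^0))\rangle+O(1).$$

On the support of $\Theta$, the difference $\nabla^2\mathcal E(w^0)-H(w^1)-\lambda$ has mean trace norm $(O(\sqrt\varepsilon)+o(1))N$. Its terms are bounded as follows.

* $H(w^0)-H(w^1)$ has Frobenius norm $O(\sqrt{\varepsilon N})$, and the missing pattern has trace norm $O(1)$.
* The Hessian of each quadratic penalty is a matrix of trace norm $O(1)$, plus one of operator norm $O(\sqrt\Gamma)$ or $O(\operatorname{dist}(\omega,\omega^*))$.
* The remaining terms have operator norms $O(t_n)$, $O(\sigma_n)$ and $O(N^{-1/6})$.

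By Lemma B.1(a), the first right-hand side is $d(g_l(z)+o(1))$. Since $(x+\lambda)/(x-z)^2\le1/(x-z)$, the second is at most $d(g_l(z)+O(\sqrt\varepsilon)+o(1))$. Cauchy–Schwarz yields
$$\beta_n\mathbb E\langle\Theta|w_l^0-\bar w_l|^2\rangle\ge d\big(g_l(z)-O(\sqrt\varepsilon)-o(1)\big).$$
By symmetry the left side equals $(1+1/s)\,d\,\beta_n\mathbb E\langle\Theta D_l\rangle$. Use (D3), and let $\varepsilon\to0$, $s\to\infty$ and $z\uparrow-\lambda$. This gives $\chi_l\ge g_l(-\lambda)>0$. By Lemma C.1, $\chi$ describes $\nu$. ∎

## Appendix E. Proof of Proposition 2

Write $g=g(-\lambda)$, and suppose that every response has $\bar\chi\ge g+2c_1$ with $c_1>0$. We estimate the energy gained from a weak random field in two ways.

Choose a diagonal $B$ and $c_0>0$ such that $-\lambda+4c_0<z_-$ and $B_0\prec B\prec\mathbf g(-\lambda+4c_0)^{-1}$. Call $(u,y)$ *good* if $b_{u,y}(\delta)\ge-\frac12\delta^{\sf T}B\delta$ for all $\delta$, and *bad* otherwise.

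The ratio $b_{u,y}(\delta)/|\delta|^2$ is Lipschitz in $(u,y)$, uniformly in $\delta$. So the bad points are at a positive distance from $\operatorname{supp}\nu$, and we may take $\psi=1$ on them. Since $b\ge-C(1+|\delta|)$, at every point
$$b_{u,y}(\delta)\ge-\tfrac12\delta^{\sf T}B\delta-C\,\mathbf 1\{(u,y)\text{ bad}\}.\tag{E1}$$

By Lemma D.1, for each $p$ there is $\delta_p>0$ with the following property. If $\sigma$, $t$ and $1/\beta$ lie in $(0,\delta_p)$, then $g+c_1\le F'(\sigma)/\sigma\le2C_0$ wherever the derivative exists. Integrating and letting $\beta\to\infty$,
$$\tfrac12(g+c_1)\sigma^2\le\mathcal G_{p,t}(\sigma)\le C_0\sigma^2.\tag{E2}$$

Fix $p\ge1$ and $0<t<\min(\delta_0,\delta_p)$, and let $\sigma$ be small. Define
$$\mathcal S=\{w\in\mathfrak B:\ L_t(w)\le\min L_t+5C_0\sigma^2N\}.$$
Test the maximizer for strength $\sigma$ in the problem with strength $2\sigma$. Its excess $L_t-\min L_t$ is then seen to be at most $N(\mathcal G_{p,t}(2\sigma)-2\mathcal G_{p,t}(\sigma)+o(1))$. So whp it lies in $\mathcal S$.

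Whp, every point of $\mathcal S$ has $L\le\min L+C\sigma^2N$, $|\nabla L|\le C\sigma\sqrt N$, $\Gamma\le C\sigma^2$, and at most $C_t\sigma^2N$ bad patterns.

### 1. Low-energy points form small clusters

We claim that there is $\varepsilon>0$, independent of $p,t,\sigma$, such that whp the following holds. For every $w_0\in\mathcal S$, the part of $\mathcal S$ within $\varepsilon\sqrt N$ of $w_0$ is covered by sets of diameter $C_t\sigma\sqrt N$, whose number is bounded independently of $N$.

For a set $T$ of patterns, let $H_T=H[A]$, where $A_\mu=-B$ if $\mu\in T$ or $\mu$ is bad at $w_0$, and $A_\mu=S(X_\mu w_0,y^\mu)$ otherwise. All these weights are $\succeq-B$, so $H_T$ decreases as $T$ grows. By Lemma B.1(c) there are $M$ and $\kappa>0$ such that $H_T+\lambda$ has fewer than $M$ eigenvalues below $4c_0$ whenever $|T|\le\kappa N$. Hence, for some fixed $M'$, the sum of its $M'$ lowest eigenvalues exceeds $3c_0M'$.

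Choose orthonormal vectors $v_1,v_2,\dots$ and sets $T_j$ with $|T_j|\le\kappa N/M'$ and $v_j^{\sf T}(H_{T_j}+\lambda)v_j<3c_0$, for as long as possible. This stops before $M'$ steps, since otherwise $T=\bigcup_jT_j$ would violate the last bound. Let $E$ be the span of the chosen vectors. Then
$$H_T+\lambda\succeq3c_0\ \text{ on }E^\perp\qquad\text{whenever }|T|\le\kappa N/M'.\tag{E3}$$

Take $w,w'\in\mathcal S$ within $\varepsilon\sqrt N$ of $w_0$, and put $\Delta=w'-w$. Let $T$ consist of the patterns whose preactivations at $w$ or $w'$ differ by more than $\eta$ from those at $w_0$. Then $|T|\le C\varepsilon^2N/\eta^2$.

Use (E1) for the patterns that were assigned the weight $-B$, and Taylor's formula for the others. This gives
$$L(w')-L(w)-\nabla L(w)\cdot\Delta\ge\tfrac12\Delta^{\sf T}(H_T+\lambda-C\eta)\Delta-C_t\sigma^2N .$$
The left side is at most $C\sigma^2N+C\sigma\sqrt N|\Delta|$. Fix $\eta$ with $C\eta\le c_0$, and then $\varepsilon$ so that $|T|\le\kappa N/M'$.

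It follows that either $|\Delta|\le C_t\sigma\sqrt N$ or $\Delta^{\sf T}(H_T+\lambda)\Delta\le2c_0|\Delta|^2$. In the second case, (E3) and $\|H_T\|\le C$ give $|\Delta|\le C|\Pi_E\Delta|$. Now group the points according to their projection on $E$, using cells of diameter $\sigma\sqrt N$. Since $\dim E<M'$, the claim follows.

### 2. There are few clusters

By (E2) with $p=0$ and concentration, whp $\mathbb E_\xi\max_{w\in\mathcal S}\xi\cdot w\le7C_0\sigma N$. By Sudakov's minoration, an $\varepsilon\sqrt N$-separated subset of $\mathcal S$ has at most $\exp(C\sigma^2N/\varepsilon^2)$ points.

So for large $N$, the set $\mathcal S$ is covered by at most $e^{C_1\sigma^2N}$ balls of radius $C_t\sigma\sqrt N$. Their centers $w_i\in\mathcal S$ depend only on the data. The constant $C_1$ does not depend on $p$, $t$ or $\sigma$.

### 3. Each cluster responds harmonically

Condition on the data. In this step, $O(\cdot)$ may depend on $p$ and $t$. Put $\xi=\nabla W_p(w_i)$, which is standard Gaussian. On ball $i$,
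$$\sigma W_p-L_t+\min L_t\le\sigma W_p(w_i)+J_i+O(\sigma^3N)+o(N),$$
where
$$J_i=\max_{|\Delta|\le C_t\sigma\sqrt N}\big[\sigma\xi\cdot\Delta-L(w_i+\Delta)+\min L\big].$$

Let $\Lambda=H(w_i)+\lambda$, and let $G=f(\Lambda)$ with $f(x)=1/\max(x,c_0)$. We have $\min L\le L(w_i+\Delta-\sigma G\xi)$. By Taylor's formula, the bracket is at most
$$\sigma\Delta\cdot(\xi-\Lambda'G\xi)-\sigma\nabla L(w_i)\cdot G\xi+\tfrac12\sigma^2\,\xi^{\sf T}G\Lambda''G\xi .$$
Outside the negligible event $|\xi|>2\sqrt N$, the matrices $\Lambda'$ and $\Lambda''$ are averages of $\nabla^2L$ over points within $O(\sigma\sqrt N)$ of $w_i$. By Lemma A.2, replacing them by $\Lambda$ costs $O(\sigma^{5/2}N)$ in mean, uniformly in $\Delta$. The middle term does not depend on $\Delta$ and has mean zero.

By Lemma B.1(a), $\operatorname{tr}(I-\Lambda G)^2=o_\sigma(1)N$ and $\operatorname{tr}G\Lambda G=(g+o_\sigma(1))N$, where $o_\sigma(1)\to0$ with $\sigma$. Therefore
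$$\mathbb EJ_i\le\big(g/2+o_\sigma(1)\big)\sigma^2N .$$

The variable $J_i$ is $C_t\sigma^2\sqrt N$-Lipschitz in $\xi$, and $W_p(w_i)$ has variance $N/p$. The sub-Gaussian maximal inequality over $e^{C_1\sigma^2N}$ indices gives
$$\mathbb E\max_i(J_i-\mathbb EJ_i)=O(\sigma^3N),\qquad\mathbb E\max_i\sigma W_p(w_i)\le\sigma^2N\sqrt{2C_1/p}.$$
Altogether,
$$\mathcal G_{p,t}(\sigma)\le\sigma^2\big(g/2+\sqrt{2C_1/p}+o_\sigma(1)\big).$$
Taking $p$ large and then $\sigma$ small contradicts (E2). ∎

## Appendix F. Left and right edges

For a set $V$ of hidden units, $\theta\in\mathbb R$ and $u\in\mathbb R^V$, put
$$e_\theta(u)=\theta+\sum_{l\in V}\varphi(u_l),\qquad S_\theta(u)=\frac{\varphi'(u)\varphi'(u)^{\sf T}+e_\theta(u)_+\operatorname{diag}\varphi''(u)}{\alpha K}.$$
Call $\theta$ *attainable* if $\theta=\sum_{l\notin V}\epsilon_l-\sqrt Ky$ for some signs $\epsilon_l$ and some $y\in\mathcal Y$.

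For a single unit, evaluate at $u=1/\sqrt2$, where $\varphi''=-m$ and $m(1-\varphi)+\varphi'^2=0.7755\ldots$ This gives, for $\tau\ge1$,
$$S_{\tau K-1}(1/\sqrt2)<-(\tau m-0.78/K)/\alpha.\tag{F1}$$

**Lemma F.1.** *Let $\chi$ describe $\nu$, and let $\theta$ be attainable. Suppose that, for some $\kappa\in[0,1)$, $S_\theta(u)\succeq-\kappa\chi_V^{-1}$ for all $u$. Then $S_\theta(u)\succeq-\mathbf g_V(z)^{-1}$ for all $u$ and all $z<z_-$.*

*Proof.* The claim is trivial where $e_\theta(u)\le0$, so fix $u$ with $e_\theta(u)>0$. Put $f=e_\theta^2/(2\alpha K)$, $f_+=(e_\theta)_+^2/(2\alpha K)$ and $h_V=u+\chi_V\nabla f(u)$.

The function $f_+$ has a Lipschitz gradient, and almost everywhere its Hessian is $S_\theta$ or $0$. So $f_++\frac12(\cdot-h_V)^{\sf T}\chi_V^{-1}(\cdot-h_V)$ is strongly convex, with unique minimizer $u$. Since $f\ge f_+$ with equality at $u$, the point $u$ remains the unique minimizer when $f_+$ is replaced by $f$.

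Apply (S2) with this $h_V$ and with $h_l=\epsilon_lR$ for $l\notin V$. The loss is bounded, so all minimizers lie within a bounded distance of $h$. On that region, $\ell$ converges uniformly to $f$ as $R\to\infty$. Hence the $V$-components of the minimizers tend to $u$.

We thus obtain points of $\operatorname{supp}\nu$ at which the block $S_{VV}$ tends to $S_\theta(u)$. Conclude by Lemma B.1(b). ∎

**Proof of Theorem 3.** Suppose that $z_->-\lambda$ and that $g(z)>\alpha/s_K$ for some $z<z_-$. By monotonicity we may take $z>-\lambda$. Fix $l_0$ with $g_{l_0}(z)>\alpha/s_K$.

Let $\chi$ be any response, and let $V=\{l:\chi_l<g_l(z)\}$. We claim that
$$S_{VV}(u,y)\succeq-\mathbf g_V(z)^{-1}\qquad\text{for all }(u,y)\in\mathbb R^K\times\mathcal Y.\tag{F2}$$

Assume $V$ is nonempty, and put $\kappa_*=\max_{l\in V}\chi_l/g_l(z)<1$. Let $\kappa(\theta)$ be the least $\kappa\ge0$ such that $S_\theta\succeq-\kappa\chi_V^{-1}$ everywhere. This function is continuous and vanishes at $\theta=-|V|$.

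Every $\theta\in[-|V|,2K-|V|]$ is attainable. By Lemma F.1, on this interval $\kappa(\theta)<1$ implies $\kappa(\theta)\le\kappa_*$. By continuity, $\kappa(\theta)\le\kappa_*$ on the whole interval, so the conclusion of Lemma F.1 holds throughout it.

If $\hat y(u)\ge y$, then $S_{VV}(u,y)=S_\theta(u_V)$ for some $\theta$ in this interval. The other case follows from $S(-u,-y)=S(u,y)$. This proves (F2).

By (F1) with $\tau=2$, we have $\inf S_{l_0l_0}\le-s_K/\alpha<-1/g_{l_0}(z)$. So $l_0\notin V$, and every response satisfies
$$\bar\chi\ge g(-\lambda)+\big(g_{l_0}(z)-g_{l_0}(-\lambda)\big)/K.\tag{F3}$$

Now fix one response. Start from (F2) and absorb the bounded off-diagonal blocks of $S$ by Young's inequality. This gives a positive diagonal matrix $B_1$ with $S\succeq-B_1$ everywhere and $(B_1)_{ll}<1/g_l(-\lambda)$ for $l\in V$. In particular $b\ge-\frac12\delta^{\sf T}B_1\delta$ everywhere.

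Hence (S1) holds with $B_0=(1-s)\chi^{-1}+sB_1$ in place of $\chi^{-1}$, for any $s\in(0,1)$. On $V$, the entries of $B_0$ are below $1/g_l(-\lambda)$ because $\chi_l\ge g_l(-\lambda)$. Off $V$, the same holds for small $s$ because $\chi_l\ge g_l(z)>g_l(-\lambda)$. Proposition 2 now contradicts (F3).

Finally, Jensen's inequality gives $g(z)\ge1/(\bar z-z)$. Letting $z\uparrow z_-$ gives the bound on $\bar z-z_-$. ∎

**Proof of Corollary 4.** By Lemma B.2, a limit state with $z_->-\lambda$ would have $\bar z-z_-<4/\pi+3\lambda\le s_K/\alpha$. So Theorem 3 gives $z_-=-\lambda$ for every limit state.

The laws $\hat\nu(w)$ with $w\in\mathfrak B$ have bounded second moments, and so lie in a fixed compact set. Let $\nu$ be a point of this set.

If $\nu$ is a limit state, Lemma B.1(a) gives a neighborhood of $\nu$ on which, whp, a fixed positive fraction of the eigenvalues lies within $\eta$ of $-\lambda$.

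If $\nu$ is not a limit state, then $\liminf N^{-1}\mathbb E[\min(L+N\Gamma)-\min L]>0$. By concentration, for some $c>0$, the $c$-minimizers whp avoid a neighborhood of $\nu$.

A finite subcover gives the first claim. The second follows because $H+\lambda\succeq0$ at a global minimizer. ∎

**Proof of Theorem 5.** Suppose there is $z<z_-$ with $z+\lambda>2/(\alpha K)$. Put $\tau=1+K^{-1/2}$, so that $S\succeq-\tau m/\alpha$ everywhere. By hypothesis, the set $U=\{l:1/g_l(-\lambda)\le\tau m/\alpha\}$ is nonempty.

Fix $l\in U$. Since $g_l'\ge g_l^2$,
$$\frac1{g_l(z)}<\frac1{g_l(-\lambda)}-\frac2{\alpha K}.\tag{F4}$$
With $V=\{l\}$, let $k(\theta)=-\inf_uS_\theta(u)$. This function is $m/(\alpha K)$-Lipschitz and vanishes for $\theta\le-1$.

The label $y=-1$ makes the values $\theta=\tau K-1-2j$ attainable, for $0\le j<K$. The smallest is at most $-1$, because $K\ge4$. At the largest, $k(\theta)>1/g_l(z)$ by (F1) and (F4). The smallest of these values with $k(\theta)>1/g_l(z)$ therefore satisfies
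$$\frac1{g_l(z)}<k(\theta)\le\frac1{g_l(z)}+\frac{2m}{\alpha K}<\frac1{g_l(-\lambda)}.$$

By Lemma F.1, every response has $\chi_l\ge1/k(\theta)>g_l(-\lambda)$. So the infimum of $\bar\chi$ over responses exceeds $g(-\lambda)$.

On the other hand, for any response and small $s>0$, the matrix $B_0=(1-s)\chi^{-1}+s(\tau m/\alpha)I$ satisfies the hypothesis of Proposition 2. Strictness comes from the first term on $U$ and from the second off $U$. This is a contradiction.

The two sufficient conditions follow from $g(-\lambda)\ge1/(\bar z+\lambda)$ and Lemma B.2. ∎

**Proof of Theorem 6.** If $\hat y(h)=y$, then $u=h$ is the only minimizer in (S2). By Proposition 1, every such pair lies in $\operatorname{supp}\nu$.

Take $h=0$ and $y=0$ in regression. Take $h_l=\varphi^{-1}(K^{-1/2})$ and $y=1$ in classification. In both cases $S=s_+\mathbf 1\mathbf 1^{\sf T}/(\alpha K)$, and Lemma B.1(b) reads $s_+|g(z)|\le\alpha$ for $z>z_+$. Jensen's inequality gives $|g(z)|\ge1/(z-\bar z)$, which yields the bound on $z_+$. ∎
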